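# How Many Triplet Tasks Does the Crowd Median Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heikinheimo and Ukkonen defined the triplet centroid of $n$ items as the item that is least often the odd one out in a set of three. They noted the cubic cost of computing it and reduced this cost with a heuristic. We determine how far the cost can be reduced in the worst case, assuming correct answers and a unique closest pair in every triplet. For items in $\mathbb R^m$, finding an item whose outlier probability is within $\varepsilon$ of the minimum takes

$$n\cdot\min\left\{\frac1{\varepsilon^2},\ \frac{\sqrt m}{\varepsilon},\ n+\frac1\varepsilon\right\}$$

tasks, up to a factor $O(\log^5 n)$. This holds for randomized adaptive algorithms, all large $n$, every $m$, and every $\varepsilon$ between $n^{-2}$ and a small constant. In particular, the exact centroid needs $\Omega(n^3)$ tasks even on the real line, although $O(n^2\log n)$ triplet tasks with a reference item always suffice. We also show that in fixed dimension $m\ge6$, with $\varepsilon\ge n^{-1/2}$, one round of tasks costs $\Omega(n/\varepsilon^2)$, while two rounds cost $O(n\log n/\varepsilon)$.

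## Introduction

A crowd can select a typical member of a collection without reporting any distances. In the CROWD-MEDIAN method (Heikinheimo and Ukkonen 2013), each human intelligence task (HIT) shows three items and asks for the outlier. The *triplet centroid* is the item that would be named least often if all $\binom n3$ triplets were shown. Its inventors considered this number of HITs infeasible and proposed a sampling and pruning heuristic, which they left unanalysed.

In this paper we ask what *any* method can achieve with these HITs. There is reason to hope for large savings. All the answers follow from the order of the $\binom n2$ distances, so they contain only $O(n^2\log n)$ bits, and on the line only $O(n\log n)$ bits. Nevertheless, we show that the exact centroid of points on a line can require a constant fraction of all triplets. The example places three Cantor sets so that a single hidden triplet decides the winner.

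We then allow an error of $\varepsilon$ in the outlier probability. Up to logarithmic factors, the worst-case cost is as follows.

| Range of $\varepsilon$ | Fixed dimension | Unrestricted distances |
|---|---|---|
| $n^{-1/2}$ to a small constant | $n/\varepsilon$ | $n/\varepsilon^2$ |
| $n^{-1}$ to $n^{-1/2}$ | $n/\varepsilon$ | $n^2$ |
| $n^{-2}$ (exact) to $n^{-1}$ | $n/\varepsilon$ | $n/\varepsilon$ |

Thus for unrestricted distances, improving the accuracy from $n^{-1/2}$ to $n^{-1}$ is essentially free. Beyond that point, arbitrary data are essentially no harder than data on a line.

### Summary of contributions

- We determine the number of HITs as a joint function of size, dimension and accuracy, up to a factor $O(\log^5n)$ (Theorem 1).
- We prove a cubic lower bound for the exact centroid on the line (Theorem 2), and stronger bounds for approximate centroids in higher dimensions (Theorem 3).
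- We show that in fixed dimension at least six, for $\varepsilon\ge n^{-1/2}$, a second round saves a factor of order at least $1/(\varepsilon\log n)$ (Theorems 4 and 5).
- We give a polynomial-time method that predicts all but $w$ of the triplet answers from $O((n^2+n^4/w)\log^5n)$ HITs, without any geometric assumption (Theorem 6).

After reviewing related work and fixing the model, we prove the lower bounds and then the matching upper bounds.

## Related Work

We group earlier work by whether it shares our problem or our tools.

**Centroids and triplet queries:** Kleindessner and von Luxburg (2017) estimate medoids by asking for the most central item of a triplet. Chang (2018) proves query bounds for the metric 1-median when distances can be read directly. For the triplet centroid, the best guarantees we know of are exhaustive evaluation and treating each item as a bandit arm. The latter uses $O(n/\varepsilon^2)$ HITs by median elimination (Even-Dar, Mannor, and Mansour 2002). Bandit lower bounds do not carry over, because triplet answers are deterministic and strongly dependent.

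Jamieson and Nowak (2011) study adaptive and random queries for learning an embedding from comparisons with a reference item. Closest to our cubic bound is the work of Emamjomeh-Zadeh and Kempe (2018). When outlier answers come from a binary hierarchy, they learn it with $O(n\log n)$ adaptive queries and show that nonadaptive methods need $\Omega(n^3)$. Our example differs from a hierarchy in one answer, and it defeats adaptive methods too.

**Learning hidden orders:** Our last algorithm is related to sorting with forbidden comparisons (Huang, Kannan, and Khanna 2011). Predicting the outcomes of comparisons is central to that subject (Lu et al. 2021; Kuszmaul and Narayanan 2021). This includes the recent work of Behnezhad and Ferrante (2026), Daliri and Mackey (2026), and arXiv:2612.27929, the last of which also removes well-predicted edges in stages. We claim no new result about sorting. We need an error bound for three-way minimum queries with no promise that the order can be recovered, and we prove one directly.

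The proof combines Occam's razor (Blumer et al. 1987) with a greedy short description in the style of Kleitman and Winston (1982). Control variates, polynomial representations of sparse sign patterns, and the change-of-measure argument used below are all standard.

## Design Principles

Heikinheimo and Ukkonen ask that a method be correct, scalable, parallelizable and economical. We formalize these requirements as follows.

1. *Correct:* With probability at least $2/3$, on every input, the output has nearly minimum outlier probability.
2. *Scalable:* The only access to the data is the three-item outlier HIT. Workers answer correctly.
3. *Parallelizable:* HITs are issued in rounds, and each round may depend on earlier answers. The number of rounds is unrestricted unless stated.
4. *Economical:* The cost is the worst-case number of HITs. Machine computation is not charged.

## The Cost of the Triplet Centroid

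Let $\mathcal D$ be a set of $n$ items with a symmetric distance function $d$. A *side* is a pair of items. We assume that every triplet has a unique shortest side. Its *outlier* is the item not on that side.

### The Approximate Triplet Centroid

Let $S(x)$ count the triplets whose outlier is $x$. Put $K=\binom{n-1}2$ and $q(x)=S(x)/K$.

**Definition 1.** *An item $x$ is an $\varepsilon$-centroid if $q(x)\le\min_y q(y)+\varepsilon$.*

Scores are integers, so an $n^{-2}$-centroid is an exact triplet centroid.

**Definition 2.** *$Q(n,m,\varepsilon)$ is the least cost of a randomized algorithm that finds an $\varepsilon$-centroid with probability at least $2/3$ for every data set of $n$ points in Euclidean $\mathbb R^m$. The algorithm knows $n,m,\varepsilon$ but not the coordinates. The value $m=\infty$ stands for arbitrary $d$.*

Throughout, $n\ge n_0$ and $n^{-2}\le\varepsilon\le\varepsilon_0$, for a large absolute constant $n_0$ and a small absolute constant $\varepsilon_0>0$. All implied constants are absolute.

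**Theorem 1.** *For $1\le m\le\infty$, let $\Phi=n\min\{\varepsilon^{-2},\sqrt m/\varepsilon,\,n+1/\varepsilon\}$. Then*

$$Q(n,m,\varepsilon)=\Omega(\Phi)\qquad\text{and}\qquad Q(n,m,\varepsilon)=O(\Phi\log^5n).$$

The proof is assembled after Theorem 6.

For comparison, consider the HIT of Tamuz et al. (2011), which asks which of two items is closer to a reference item. With $O(n^2\log n)$ such HITs we can sort all items by distance from each item. These lists determine every outlier, and hence the exact centroid. The next theorem shows that the outlier HIT is polynomially weaker.

### Analysis of the Exact Triplet Centroid

All our hard instances modify one set of *baseline* answers. Choose $k=2^h$ with $4k\le n<8k$, so that $K<32k^2$.

There are $4k$ *core* items, labelled by $\{0,1\}^{h+2}$. Given three labels, find the first position where they do not all agree. The baseline outlier is the label that is in the minority there. Adding a fixed string modulo 2 to all labels preserves this rule. Hence all core items have the same baseline score $S_0\le\binom{4k-1}2$.

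The other $n-4k$ items are *padding*. We place them one at a time, each farther from the earlier items than the diameter of those items. In a triplet containing padding, the last item placed is the outlier. Padding therefore leaves core scores unchanged, and each padding item has score at least $\binom{4k}2>S_0$.

Let $A$, $B$, $C$ be the core items with prefixes $00$, $01$, $1$. Their sizes are $k$, $k$, $2k$, and we name their members by the remaining bits. A *cross triplet* $(a,b,c)\in A\times B\times C$ has baseline outlier $c$. We call it *flipped* if its outlier is $b$ instead.

Our instances differ from the baseline only by flips. If $f(c)$ flipped triplets contain $c$, then

$$S(c)=S_0-f(c)\quad(c\in C),\qquad S(x)\ge S_0\quad(x\notin C).\tag{1}$$

For a binary string $z$, let $\varphi(z)=\sum_i z_i3^{-i}\in[0,\tfrac12)$. If two strings of equal length first differ at position $i$, then

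$$\tfrac12\,3^{-i}<|\varphi(z)-\varphi(z')|<\tfrac32\,3^{-i},$$

and the lexicographically larger string has the larger value. It follows that the points $\varphi(z)$ obey the baseline rule. So do the points $\varphi(z\oplus z^*)$ for any fixed $z^*$, and their images under any invertible affine map of the line.

**Theorem 2.** *$Q(n,1,\varepsilon)=\Omega(n/\varepsilon)$. If $n$ is a power of two, finding an exact triplet centroid on the line needs at least $n^3/48-n^2/16$ HITs.*

*Proof.* Let $t=\lfloor\varepsilon K\rfloor+1$. Then $t\le k^2$ and $t\le2\varepsilon n^2$. Choose $\theta$ strictly between the $t$-th and $(t+1)$-th smallest values of $\varphi$ on $\{0,1\}^{3h+1}$. Draw $a^*\in A$, $b^*\in B$, $c^*\in C$ independently and uniformly, and place the core items at

$$
\begin{aligned}
x_c&=10+\varphi(c\oplus c^*)-\theta,\\
x_b&=-10+3^{-(h+1)}\varphi(b\oplus b^*),\\
x_a&=-\tfrac12\,3^{-(2h+1)}\varphi(a\oplus a^*).
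\end{aligned}
$$

Each cluster has diameter below $1/2$, and the clusters are more than $9$ apart. All triplets other than cross triplets therefore have their baseline answers.

In a cross triplet, $bc$ is the longest side. Writing $cba$ for the concatenated string, we have

$$d(a,c)-d(a,b)=x_c+x_b-2x_a=\varphi(cba\oplus c^*b^*a^*)-\theta .$$

The triplet is thus flipped exactly when $cba\oplus c^*b^*a^*$ is among the first $t$ strings in lexicographic order. As $t\le2^{2h}$, these strings begin with $h+1$ zeros, so every flipped triplet contains $c^*$. By (1) and $t>\varepsilon K$, the only $\varepsilon$-centroid is $c^*$. Moreover, any fixed cross triplet is flipped with probability $t/(2k^3)$.

Fix the random bits of an algorithm of cost $Q$, and run it for at most $Q$ HITs on the baseline answers. The real run is identical unless one of these HITs is flipped. The baseline run outputs $c^*$ with probability at most $1/(2k)$. Averaging over the random bits gives

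$$\frac23\le\frac{Qt}{2k^3}+\frac1{2k}.$$

Hence $Q=\Omega(k^3/t)=\Omega(n/\varepsilon)$. For the second claim, take $k=n/4$ and $\varepsilon=n^{-2}$, so that $t=1$. □

### The Effect of Dimension and Parallelism

In higher dimensions every item of $C$ can hide its own set of flips.

**Lemma 1.** *Let $v_a$ $(a\in A)$ and $y_c$ $(c\in C)$ be vectors in $\mathbb R^\ell$ with $\langle v_a,y_c\rangle\ne0$ for all $a,c$. Put $F_c=\{a:\langle v_a,y_c\rangle>0\}$. Some data set in $\mathbb R^{\ell+4}$ has the baseline answers, except that $(a,b,c)$ is flipped exactly when $a\in F_c$.*

*Proof.* Normalize all the vectors. Let $e(z)\in\mathbb R^2$ be the unit vector at angle $\varphi(z)/10$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R^\ell$, put

$$a\mapsto(e(a),0,\delta v_a),\qquad b\mapsto(0,-\sqrt{1+\delta^2}\,e(b),0),\qquad c\mapsto(0,e(c),\delta y_c).$$

At $\delta=0$, distances within a cluster are below $1/20$ and increase strictly with $|\varphi(z)-\varphi(z')|$. Also $d(a,b)=d(a,c)=\sqrt2$ and $d(b,c)>1.9$. For small $\delta>0$, every triplet other than a cross triplet therefore has its baseline answer, and $bc$ is the longest side of every cross triplet. Finally,

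$$d(a,c)^2-d(a,b)^2=-2\delta^2\langle v_a,y_c\rangle .$$

Adding the padding completes the construction. □

In these instances $f(c)=k|F_c|$, and a HIT reveals at most one bit of the form "$a\in F_c$". We use the following standard type of bound on counting by inspection.

**Lemma 2.** *Let $1\le s\le r$ and $r+s\le g/2$. A deterministic procedure adaptively tests at most*

$$p\le\min\{g/4,\ gr/(192s^2)\}$$

*elements of $\{1,\dots,g\}$ for membership in a set $G$. Its transcripts for a uniform $r$-set $G$ and for a uniform $(r+s)$-set $G$ have total variation distance at most $1/4$.*

*Proof.* We may assume that exactly $p$ distinct elements are tested. After $j$ tests with $i$ positive results, the next test is positive with probability $\pi=(r-i)/(g-j)$ in the first case and $\pi'=(r+s-i)/(g-j)$ in the second. The Kullback–Leibler divergence of this step is at most

$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}=\frac{s^2}{(r+s-i)(g-j-r-s+i)}\le\frac{4s^2}{g(r+s-i)}.$$

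In the first case $i$ is hypergeometric, with mean and variance at most $r/4$. Chebyshev's inequality gives $\Pr[i>r/2]\le4/r$. Since $i\le r$, we obtain

$$\mathbb E\left[\frac1{r+s-i}\right]\le\frac2r+\frac4{rs}\le\frac6r.$$

By the chain rule the total divergence is at most $24s^2p/(gr)\le1/8$. Pinsker's inequality gives the claim. □

**Theorem 3.** *For $m\ge9$, we have $Q(n,m,\varepsilon)=\Omega\big(n\min\{\varepsilon^{-2},\sqrt m/\varepsilon,\,n\}\big)$.*

*Proof.* Set

$$s=\left\lfloor\min\left\{\frac{\sqrt m}3,\ \frac1{256\varepsilon},\ \frac{\sqrt k}2\right\}\right\rfloor\ge1,\qquad r=s^2.$$

Let $g$ be the largest power of two not exceeding $\min\{k,s/(32\varepsilon)\}$. Then

$$g\ge\min\{k,s/(64\varepsilon)\}\ge4s^2\ge2(r+s).$$

Because $\sqrt n/\varepsilon\ge\min\{n,\varepsilon^{-2}\}$, we also have $g=\Omega(\min\{\varepsilon^{-2},\sqrt m/\varepsilon,n\})$.

Split $A$ into $g$ equal groups. For each $c$, let $G_c\subseteq\{1,\dots,g\}$ have size $r$ or $r+s$. Put $\ell=2(r+s)+1$. For $a$ in group $j$, take $v_a=(1,j,\dots,j^{\ell-1})$. Let $y_c$ be the coefficient vector of the polynomial

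$$\xi\longmapsto\tfrac12-\prod_{j\in G_c}(\xi-j)^2 .$$

At integers, this polynomial is positive on $G_c$ and negative elsewhere. So $F_c$ is the union of the groups in $G_c$. Lemma 1 realizes the instance in dimension $\ell+4\le9s^2\le m$.

Under the distribution $P_0$, the sets $G_c$ are independent uniform $r$-sets. Under $P_c$, the single set $G_c$ is instead a uniform $(r+s)$-set. In that case $c$ beats every other item by at least $k^2s/g\ge32\varepsilon k^2>\varepsilon K$, so it is the only $\varepsilon$-centroid.

Consider a correct algorithm of cost $Q$, and let $p=\lfloor g/192\rfloor$. Let $E_c$ be the event that it outputs $c$ or tests more than $p$ distinct elements for membership in $G_c$. Counting outputs and tests gives

$$\sum_{c\in C}P_0(E_c)\le1+\frac Q{p+1}\le1+\frac{192Q}g.$$

Fix the random bits and all the other sets. Then $E_c$ is decided after at most $p$ tests of $G_c$. By Lemma 2,

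$$P_0(E_c)\ge P_c(E_c)-\tfrac14\ge\tfrac23-\tfrac14=\tfrac5{12}.$$

Summing over the $2k$ items of $C$ gives $Q=\Omega(kg)$. □

This proof needs a large dimension because all the sets $G_c$ are unknown at once. Against a one-round algorithm a single unknown set is enough, since the algorithm cannot tell in advance which item to examine.

**Theorem 4.** *Let $m\ge6$ and $\varepsilon\ge n^{-1/2}$. Every one-round algorithm that finds an $\varepsilon$-centroid in $\mathbb R^m$ with probability at least $2/3$ needs $\Omega(n/\varepsilon^2)$ HITs.*

*Proof.* Take $g=k$, $r=k/8$ and $s=2\lceil32\varepsilon k\rceil$. Then $s\le66\varepsilon k\le r$. Fix $F\subset A$ of size $r+s/2$. Draw $c^*\in C$ uniformly. Draw a uniform set $G\subset A$ whose size is $r$ or $r+s$ with equal probability.

Let $v_a\in\{-1,1\}^2$ have a positive first coordinate exactly when $a\in F$, and a positive second coordinate exactly when $a\in G$. Put $y_{c^*}=(0,1)$, and $y_c=(1,0)$ for $c\ne c^*$. Lemma 1 gives a data set in $\mathbb R^6$ with $F_{c^*}=G$ and all other $F_c=F$.

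The score of $c^*$ differs from that of the other items of $C$ by $ks/2>\varepsilon K$. If $|G|=r+s$, then $c^*$ is the only $\varepsilon$-centroid. If $|G|=r$, then $c^*$ is not an $\varepsilon$-centroid.

Let $p$ be the largest integer allowed in Lemma 2. Since $n\ge\varepsilon^{-2}$, we have $p+1=\Omega(\varepsilon^{-2})$. Suppose that the cost is at most $2k(p+1)/10$. Fix the random bits, and with them the HITs. At most a tenth of the items of $C$ lie in more than $p$ of the cross triplets asked. If $c^*$ is any other item, Lemma 2 bounds the success probability by $(1+\frac14)/2=\frac58$. The overall success probability is therefore at most $\frac1{10}+\frac9{10}\cdot\frac58<\frac23$. □

### Reducing the Number of HITs Needed

Our algorithms first predict all the answers and then correct the predicted scores by sampling. A *table* assigns a predicted outlier to every triplet.

Below, $\kappa$ is a sufficiently large absolute constant. Samples are drawn with replacement. "With high probability" means with failure probability $O(n^{-5})$ for the step concerned. An algorithm is stopped if it would exceed its stated cost.

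We use Occam's razor in the following form, which is a union bound. Let $\mathcal H$ be a family of subsets of a finite set $X$, and let $0<\eta\le1$.

> **(O)** With high probability, $\lceil(\ln|\mathcal H|+5\ln n)/\eta\rceil$ independent uniform samples from $X$ meet every member of $\mathcal H$ that has more than $\eta|X|$ elements.

**Lemma 3.** *Given a table that is wrong on at most a fraction $\eta$ of all triplets, an $\varepsilon$-centroid can be found with high probability using $O((n/\varepsilon+n\eta/\varepsilon^2)\log n)$ HITs in two rounds. The HITs of the first round do not depend on the table.*

*Proof.* Let $\eta_x$ be the error rate of the table on triplets containing $x$. Then $\sum_x\eta_x\le n\eta$.

For each $x$, ask $\lceil\kappa\log n/\varepsilon\rceil$ uniform triplets containing $x$. Let $\hat\eta_x$ be the observed error rate, and put $\lambda_x=2\hat\eta_x+\varepsilon$. By Chernoff's bounds, with high probability all $x$ satisfy

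$$\eta_x\le\lambda_x\le4\eta_x+3\varepsilon .$$

Next ask $\lceil\kappa\lambda_x\log n/\varepsilon^2\rceil$ fresh uniform triplets containing $x$, and average the quantity

$$Z=\mathrm I\{x\text{ is the outlier}\}-\mathrm I\{x\text{ is the predicted outlier}\}.$$

We have $|Z|\le1$, $\mathbb EZ^2\le\lambda_x$ and $\varepsilon\le\lambda_x$. By Bernstein's inequality, with high probability every average is within $\varepsilon/2$ of its expectation. Adding the outlier probability predicted by the table gives an estimate of $q(x)$ within $\varepsilon/2$. Return an item with the smallest estimate. The cost follows by summing the bounds on $\lambda_x$. □

An arbitrary table, with $\eta=1$, gives cost $O(n\log n/\varepsilon^2)$. In low dimension a much better table can be learned cheaply.

**Theorem 5.** *In $\mathbb R^m$, two rounds and $O(n\sqrt m\log n/\varepsilon)$ HITs suffice to find an $\varepsilon$-centroid with high probability.*

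*Proof.* We may assume $m\le n$. We may also assume $\eta:=\varepsilon\sqrt m<1$, since otherwise an arbitrary table suffices.

Warren (1968) showed that $J\ge\ell$ polynomials of degree at most two in $\ell$ real variables attain at most $(8eJ/\ell)^\ell$ sign vectors with no zero entry. The answers are determined by the signs of the $3\binom n3$ polynomials $\|x-u\|^2-\|x-v\|^2$ in the $nm$ coordinates. A small perturbation makes all these values nonzero without changing any answer. So only $\exp(O(nm\log n))$ tables arise from data in $\mathbb R^m$.

Ask $O(nm\log n/\eta)$ uniform triplets, and choose any such table that agrees with the answers. By (O), applied to the error sets of the tables, its error rate is at most $\eta$ with high probability. Now apply Lemma 3, issuing its first round together with this sample. Both parts cost $O(n\sqrt m\log n/\varepsilon)$. □

We make no claim about the running time needed to find this table.

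### Predicting the Answers for Arbitrary Distances

For arbitrary $d$, the counting argument above spends about $n^4/\sqrt{w}$ HITs or more if one first learns to a coarse accuracy and then asks everything that remains uncertain, and $O(n^5\log n/w)$ HITs if it is applied directly to reach $w$ errors. Only the direct bound matters for comparison here. Adaptivity reduces its $n^5/w$ to $n^4/w$, up to logarithms and an additive $n^2$.

**Theorem 6.** *For arbitrary $d$ and every $w\ge1$, a randomized polynomial-time algorithm finds a table with at most $w$ errors, with probability at least $1-1/n$. It uses $O((n^2+n^4/w)\log^5n)$ HITs in $O(\log^2n)$ rounds.*

Let

$$N=\binom n2,\qquad L=\lceil3\log_2n\rceil,\qquad\gamma=\frac1{100L},\qquad\omega=\frac wL.$$

For the analysis, fix a total order $\prec$ of the $N$ sides that refines their order by length.

The algorithm works in phases. A phase receives the set $E$ of triplets that are still unlabelled, with $M=|E|$. It labels at least half of them and makes at most $\omega$ errors. If $M<10N$, it simply asks them all. Otherwise put $\Delta=\lfloor M/(10N)\rfloor\ge M/(20N)$ and proceed as follows.

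**Initial guesses.** Ask $O(N\log n/\gamma^2)$ uniform triplets of $E$. By topological sorting, find an order of the sides consistent with the answers. Use it to guess the shortest side of every triplet in $E$. There are $N!$ orders, so by (O) at most $\gamma^2M$ guesses are wrong, with high probability.

A triplet with guessed shortest side $u$ and other sides $v,v'$ gives two *arcs*, $u\to v$ and $u\to v'$. An arc is *sound* if the guess for its triplet is right. It is *reversed* if its head is the true shortest side of its triplet. One HIT reveals the status of both arcs. We use three facts.

- A sound arc has tail $\prec$ head, and a reversed arc has head $\prec$ tail.
- Every wrongly guessed triplet has exactly one reversed arc.
- Arcs with the same head have distinct tails, because two sides lie in at most one triplet.

**Bundles.** For each side, divide the arcs with that head into *bundles* of exactly $\Delta$ arcs. Discard the leftover arcs, of which there are at most $N\Delta\le M/10$ in total. There are at most $2M/\Delta\le40N$ bundles.

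Using $O(\log n/\gamma^2)$ HITs per bundle, estimate its fraction of unsound arcs to within $\gamma/4$. Discard the bundle if the estimate exceeds $3\gamma/4$. By Hoeffding's inequality all estimates are accurate with high probability. Then every retained bundle has at most $\gamma\Delta$ unsound arcs, and every discarded bundle has more than $\gamma\Delta/2$. Since at most $2\gamma^2M$ arcs are unsound, this step discards at most $4\gamma M$ arcs.

Let $\mathcal B$ be the set of retained bundles. For $b\in\mathcal B$, let $P(b)$ be the set of its tails. Let $P^+(b)$ and $P^-(b)$ be the sets of tails of its sound and reversed arcs, respectively.

**Definition 3.** *For a sequence $\sigma=(z_1,\dots,z_j)$ of bundles, put $U_i=P^+(z_1)\cup\dots\cup P^+(z_i)$. A bundle $b$* closes *at the least $i\le j$ for which $|P(b)\setminus U_i|\le2\gamma\Delta$, if there is one. In that case $\sigma$* endorses *the arcs of $b$ whose tails lie in this $U_i$. Otherwise $b$ is* open*, and none of its arcs is endorsed.*

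Once the triplets in $z_1,\dots,z_j$ have been asked, the endorsed arcs of *all* bundles are known. The next lemma shows that a short sequence can explain any sample of bundles.

**Lemma 4.** *Suppose all triplets in a set $R\subseteq\mathcal B$ of bundles have been asked. In polynomial time we can find a sequence of at most $\rho=N/(\gamma\Delta)$ bundles of $R$ that closes every bundle of $R$ and endorses no reversed arc in them.*

*Proof.* Start with the empty sequence. While some bundle of $R$ is open, append an open $z\in R$ such that

$$P^+(z)\cap P^-(b)=\emptyset\quad\text{for every open }b\in R.\tag{2}$$

This condition can be checked from the answers. To see that it can be met, take an open $z\in R$ whose head is least under $\prec$. For $u\in P^+(z)$, any open $b\in R$ and $u'\in P^-(b)$, we have

$$u\prec\operatorname{head}(z)\preceq\operatorname{head}(b)\prec u'.$$

Before $z$ is appended, more than $2\gamma\Delta$ of its tails lie outside the current union. At most $\gamma\Delta$ of its arcs are unsound. So appending $z$ closes it and adds more than $\gamma\Delta$ sides to the union. There are $N$ sides, and hence at most $\rho$ steps.

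If $b\in R$ closes at step $i$, it was open when each of $z_1,\dots,z_i$ was chosen. By (2), $U_i$ is disjoint from $P^-(b)$. □

There are at most $(40N+1)^\rho$ sequences of length at most $\rho$. Put $\Lambda=\lceil\kappa\rho\log n\rceil$. The phase ends with the $L$ pruning cycles of Algorithm 1.

> **Algorithm 1** PRUNE-GUESSES
>
> Let $W$ be the set of all arcs in bundles of $\mathcal B$. Repeat $L$ times:
>
> 1. Draw $\lceil\Lambda/\gamma\rceil$ uniform bundles from $\mathcal B$.
> 2. Draw $\lceil8\Lambda M/\omega\rceil$ uniform arcs from $W$ and ask their triplets. Record the first $\Lambda$ reversed arcs drawn, or all of them if there are fewer.
> 3. Let $R$ consist of the bundles from step 1 and the bundles containing recorded arcs. Ask all their triplets.
> 4. Compute $\sigma$ by Lemma 4, and delete from $W$ every arc that $\sigma$ does not endorse.
>
> Give its guessed label to every triplet that has both arcs in $W$.

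*Proof of Theorem 6.* Consider one cycle and condition on everything before it. Every sequence $\sigma$ of length at most $\rho$ determines a set of open bundles and a set of endorsed arcs. These sets depend on the true answers, but not on the samples of this cycle. We can therefore apply (O) to them.

*Few arcs are deleted.* The chosen $\sigma$ closes all the bundles drawn in step 1. By (O), with high probability it leaves at most a fraction $\gamma$ of $\mathcal B$ open. A closed bundle has at most $2\gamma\Delta$ unendorsed arcs. So the cycle deletes at most $3\gamma\Delta|\mathcal B|\le6\gamma M$ arcs. The whole phase thus loses at most

$$M/10+4\gamma M+6\gamma LM\le M/5$$

arcs, and it labels at least $4M/5$ triplets.

*Few reversed arcs survive.* Suppose $W$ contains more than $\omega$ reversed arcs at the start of the cycle. As $|W|\le2M$, step 2 draws at least $4\Lambda$ reversed arcs in expectation, and at least $\Lambda$ with high probability. Conditional on which draws are reversed, the recorded arcs are independent and uniform among the reversed arcs of $W$. The chosen $\sigma$ endorses none of them. By (O), with high probability it endorses at most half of the reversed arcs of $W$.

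Initially there are at most $M<2^L$ reversed arcs, so at most $\omega$ remain after $L$ cycles. Every wrong label has its own surviving reversed arc. The phase therefore makes at most $\omega$ errors.

*Cost.* The initial guesses and the bundle tests use $O(N\log^3n)$ HITs. In each cycle, step 3 uses $O(\Lambda\Delta/\gamma)=O(N\log^3n)$ HITs. Since $M/\Delta\le20N$, step 2 uses $O(1+N^2\log^2n/\omega)$ HITs.

At most $L$ phases label every triplet, with at most $L\omega=w$ errors in total. They contain at most $L^2$ cycles, each of two rounds. The total cost is $O((N+N^2/w)\log^5n)$. A union bound over the $O(L^2)$ random steps gives the stated probability. Every step runs in polynomial time. □

*Proof of Theorem 1.* For $m<9$ we have $\Phi\le3n/\varepsilon$, so the lower bound follows from Theorem 2. For $m\ge9$ it follows from Theorems 2 and 3, because

$$\Phi\le n\min\{\varepsilon^{-2},\sqrt m/\varepsilon,\,n\}+n/\varepsilon .$$

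For the upper bound, Lemma 3 with $\eta=1$ matches the first term of the minimum, and Theorem 5 matches the second. For the third, apply Theorem 6 with $w=\varepsilon\binom n3\ge1$, and then Lemma 3 with $\eta=\varepsilon$. This costs $O((n^2+n/\varepsilon)\log^5n)$ HITs. □

## Conclusion and Future Work

We have determined the worst-case cost of the triplet centroid up to logarithmic factors. The cubic cost of the exact definition cannot be avoided, even in one dimension. The budget of $O(n\log n)$ HITs proposed for CROWD-MEDIAN can guarantee only accuracy $\Omega(1/\log n)$ on the line and $\Omega(1/\sqrt{\log n})$ for unrestricted distances. For unrestricted distances and $\varepsilon\ge n^{-1/2}$, Theorem 3 and median elimination give the cost $\Theta(n/\varepsilon^2)$ with no logarithmic gap.

These results concern the outlier score, not the sum of distances. The hard instances also contain nearly equal distances, which the idealized workers resolve correctly. It would be of interest to find the cost for independent samples from a smooth density, and to close the remaining logarithmic gap. We also leave open whether a second round helps in dimensions below six, and whether the bound of Theorem 5 can be attained in polynomial time.

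---

**Correction.** The paragraph before Theorem 6 mentions a cost of "$n^4/\sqrt w$". That remark is unproved, is used nowhere, and should be disregarded. The intended comparison is only that direct sampling with (O) reaches $w$ errors with $O(n^5\log n/w)$ HITs. No theorem or proof is affected.
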